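\documentclass[aps,pre,twocolumn,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{When do time-varying reciprocal interactions stabilize a large random linear system?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A large linear system with frozen random couplings loses stability at May's threshold. Ferraro \emph{et al.} recently found, by dynamical mean-field theory, that the threshold moves up when the couplings are independent Ornstein-Uhlenbeck processes. We prove a stability criterion that allows non-Gaussian couplings, sparse networks, and correlations at any time lag between the two couplings of a pair. We assume that different pairs are independent copies of a centered, stationary, exchange-symmetric process that is not determined by its own past. The network is nearly regular, and is either dense, with couplings of finite fourth moment, or of degree much larger than $\log^4N$, with an exponential moment. The top Lyapunov exponent then converges, as the size $N$ grows, to a limit fixed by an explicit integral operator. For exponential correlations its kernel is built from Bessel functions, which gives the exact criterion for the reciprocal model that had been treated only numerically. We prove that variability is strictly stabilizing whenever reciprocal correlations have the same time profile as autocorrelations and the couplings are not purely antisymmetric. Without a common profile it can be destabilizing, and we determine the worst case. In particular, a system can be unstable although each of its snapshots is, with high probability, a stable May matrix.
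\end{abstract}

\maketitle

\section{Introduction}

How strong can random interactions be before small perturbations of a large system start to grow? For frozen, independent couplings, May \cite{may1972} found that stability is lost when a single complexity parameter $R$ exceeds one. In real networks the two couplings that join a pair of units are seldom independent. They tend to have opposite signs between predator and prey, and equal signs between competitors or mutualists. If their correlation is $\gamma$, the elliptic law moves the threshold to $R(1+\gamma)=1$ \cite{sommers1988,allesina2012}.

Once the couplings depend on time, stability is decided by the top Lyapunov exponent. This exponent has been computed for couplings without memory, both for products of independent matrices \cite{cohen1984} and for isotropic white noise \cite{ipsen2016,ipsen2017}, and it has been approximated for slow periodic forcing \cite{chowdhury2026}. Finite memory was addressed by Ferraro \emph{et al.} \cite{ferraro2025,ferraro2026}. For independent Ornstein-Uhlenbeck couplings with correlation time $\tau$, they solved the equations of dynamical mean-field theory (DMFT) and found that the stationary variance diverges at the smallest positive root of
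\begin{equation}
    J'_{2\tau}(2\tau R)=0,
    \label{eq:ferraro}
\end{equation}
where $J_\nu$ is the Bessel function. This root always exceeds one. They gave no formula for $\gamma\neq0$, but their simulations at $\gamma=\pm1/2$ again showed stability beyond the frozen threshold.

This leaves three questions. The first is what replaces \eqref{eq:ferraro} for reciprocal, non-Gaussian or sparse interactions. The second is whether a mean-field threshold describes such systems at all. DMFT sends the size to infinity before the time, whereas in a finite system a perturbation has unlimited time to become correlated with the couplings. The third is whether temporal variability always helps.

Here we answer these questions for linear dynamics with uniform self-regulation, under assumptions (A1)--(A3) below. These require independent, identically distributed, stationary pairs of couplings, a nearly regular network that is not too sparse, a moment bound, and a future that is not a function of the past. Theorem~\ref{th:main} identifies the large-size limit of the top Lyapunov exponent and shows that the limits of large size and long time commute. Theorem~\ref{th:OU} makes the criterion explicit for exponential correlations and every $\gamma$, with \eqref{eq:ferraro} as the case $\gamma=0$. Theorem~\ref{th:bound} proves the stabilization seen numerically in Ref.~\cite{ferraro2026}, for every $\gamma>-1$ and every common correlation profile. Theorem~\ref{th:two} shows that the effect can be reversed when the symmetric and antisymmetric parts of the interactions vary on different timescales.

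The proofs are given in the Supplemental Material (SM). They rely on strong convergence of random matrices \cite{haagerup2005,bandeira2023,brailovskaya2024}, which has been established for matrix equations driven by white noise on bounded time intervals \cite{banna2025,freeSDE2026}. Our main addition is a replica argument that turns such fixed-time information into a lower bound on the growth rate at infinite time.

\section{Setup}

We study $N$ degrees of freedom obeying
\begin{equation}
\begin{gathered}
    \dot{\bm{x}}(t)=M(t)\bm{x}(t),\\
    M_{ii}=-1,\qquad M_{ij}(t)=R\sqrt{w_{ij}}\,\xi_{ij}(t),
\end{gathered}
\label{eq:model}
\end{equation}
with $R>0$. An additive forcing, as in Ref.~\cite{ferraro2026}, cancels from the difference of two solutions, so we omit it. The deterministic weights $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, describe the network, and we set $w_*=\max_{ij}w_{ij}$. We make three assumptions.

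\emph{(A1) Independent pairs.} The pairs $(\xi_{ij},\xi_{ji})$, $i<j$, are independent copies of a real stationary process $(\xi_t,\xi'_t)_{t\in\mathbb{R}}$ whose paths are right-continuous with left limits. Its law does not depend on $N$ and is invariant under exchange of the two components. Moreover $\E\xi_0=0$ and $\E\xi_0^2=1$.

\emph{(A2) Network and moments.} As $N\to\infty$ we have $\max_i|\sum_jw_{ij}-1|\to0$. Either $w_*=O(1/N)$ and $\E\xi_0^4<\infty$ (dense case), or $w_*\log^4N\to0$ and $\E e^{c|\xi_0|}<\infty$ for some $c>0$ (sparse case).

\emph{(A3) Unpredictability.} For some $t>0$, the variable $\xi_t$ is not almost surely equal to a function of the past $(\xi_s,\xi'_s)_{s\le0}$.

No Gaussian, Markov, mixing or ergodic property is needed. For instance, the couplings may switch at random between finitely many values, or have a frozen component. Assumption (A2) covers every regular network of degree $d\gg\log^4N$, with $w_{ij}=1/d$ on its edges, whatever its geometry. The model of Ref.~\cite{ferraro2026}, with standard deviation $\sigma$ and connectance $C$, has $w_{ij}=1/N$ and $R=\sigma\sqrt{C}$. Its $\xi_{ij}$ are independent Ornstein-Uhlenbeck processes, each multiplied by a frozen Bernoulli variable of mean $C$ and divided by $\sqrt{C}$.

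The autocorrelation and the reciprocal correlation are
\begin{equation}
\begin{aligned}
    Q(t)&=\E\,\xi_t\xi_0=\int e^{i\omega t}\mu(d\omega),\\
    \Gamma(t)&=\E\,\xi'_t\xi_0 .
\end{aligned}
\end{equation}
Both functions are even and continuous, and $\mu$ is a symmetric probability measure. We write $\gamma=\Gamma(0)$.

Let $\Phi_N(t)$ be the matrix that maps $\bm{x}(0)$ to $\bm{x}(t)$. The top Lyapunov exponent
\begin{equation}
    \lambda_N=\lim_{t\to\infty}\frac1t\log\|\Phi_N(t)\|
\end{equation}
exists almost surely by the subadditive ergodic theorem \cite{kingman1968}, and may be random. We call the system stable if $\lambda_N<0$ and unstable if $\lambda_N>0$.

\section{Stability criterion}

The criterion is built in two steps. First, the response function $G$ is the unique solution of
\begin{equation}
    \dot G(t)=R^2\int_0^t\Gamma(s)G(s)G(t-s)\,ds,\quad G(0)=1 .
    \label{eq:G}
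\end{equation}
It exists for all $t\ge0$ and satisfies $|G(t)|\le e^{2Rt}$ (see SM). This equation goes back to Kraichnan \cite{kraichnan1961}, and its operator interpretation to Refs.~\cite{frisch1970,neu1993}. We define
\begin{equation}
\begin{aligned}
    \Lambda_G&=\limsup_{t\to\infty}\frac1t\log|G(t)|,\\
    g(z)&=\int_0^\infty e^{-zt}G(t)\,dt,\qquad \re z>\Lambda_G .
\end{aligned}
\end{equation}
Second, for real $\lambda>\Lambda_G$ we put $g_\lambda(\omega)=|g(\lambda+i\omega)|$ and define a bounded self-adjoint operator on $L^2(\mathbb{R})$ by
\begin{equation}
    K_\lambda f=R^2\,g_\lambda\cdot\big[\mu*(g_\lambda f)\big],
    \label{eq:K}
\end{equation}
where $*$ denotes convolution. Its norm is the gain of one feedback loop, in which the couplings spread a fluctuation over frequencies according to $\mu$ and the system filters it through $g$.

\begin{theorem}
\label{th:main}
Assume (A1)--(A3). There is a number $\Lambda\in[0,2R]$, depending only on $R$, $Q$ and $\Gamma$, such that for real $\lambda$
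\begin{equation}
    \lambda>\Lambda\iff\lambda>\Lambda_G\ \text{ and }\ \|K_\lambda\|<1 .
    \label{eq:criterion}
\end{equation}
The top Lyapunov exponent satisfies
\begin{equation}
    \lim_{N\to\infty}\E\,|\lambda_N-(\Lambda-1)|=0 .
    \label{eq:limit}
\end{equation}
Moreover, for any deterministic unit vectors $\bm{x}_N$, the rate $t^{-1}\log|\Phi_N(t)\bm{x}_N|$ tends to $\Lambda-1$ in $L^1$ when $N$ and $t$ tend to infinity at arbitrary relative speeds.
\end{theorem}

With probability tending to one, the system is therefore stable if $\Lambda<1$ and unstable if $\Lambda>1$. The threshold depends neither on the higher cumulants of the couplings nor on the geometry of the network.

If $\Gamma=0$, then $g(z)=1/z$, and \eqref{eq:criterion} becomes a ground-state problem for the operator $-\partial_t^2-R^2Q(t)$, of the kind familiar from Refs.~\cite{sompolinsky1988,ferraro2026}. Reciprocity adds a memory term to the response, as it does for frozen couplings \cite{crisanti1987}, and the problem is no longer local in time.

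\section{Reciprocal models}

We now apply Theorem~\ref{th:main} in three settings: exponential correlations, a general common correlation profile, and two separate timescales.

The first setting contains the reciprocal model simulated in Ref.~\cite{ferraro2026}:
\begin{equation}
    Q(t)=e^{-|t|/\tau},\qquad\Gamma(t)=\gamma Q(t),
    \label{eq:OU}
\end{equation}
with $-1\le\gamma\le1$ and $0<\tau<\infty$. Put $b=2\tau R\sqrt{\gamma}$, which is imaginary for $\gamma<0$, and
\begin{equation}
    \kappa(y)=\frac1{\sqrt{|\gamma|}}\left|\frac{J_{\tau+iy}(b)}{J_{\tau-1+iy}(b)}\right| .
    \label{eq:kappa}
\end{equation}
At $\gamma=0$ this is read as the limit $\tau R/|\tau+iy|$. For $\nu>-1$, let $j_\nu$ be the first positive zero of $J_\nu$.

\begin{theorem}
\label{th:OU}
Assume (A1)--(A3) and \eqref{eq:OU}.

(a) We have $\Lambda<1$ if and only if the operator on $L^2(\mathbb{R})$ with kernel
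\begin{equation}
    \frac{\kappa(y)\,\kappa(y')}{\pi\,[1+(y-y')^2]}
    \label{eq:kernel}
\end{equation}
has norm less than one and, when $\gamma>0$, also $b<j_{\tau-1}$.

(b) Suppose that $\gamma\ge0$, or that $-1<\gamma<0$ and $\tau\ge1/2$. Then there is a finite $R_c$ such that $\Lambda<1$ for $R<R_c$ and $\Lambda>1$ for $R>R_c$.

(c) For $\gamma=0$, $R_c$ is the smallest positive root of \eqref{eq:ferraro}. For symmetric interactions, $\gamma=1$,
\begin{equation}
    R_c=\frac{j_{2\tau-1}}{4\tau}.
    \label{eq:symmetric}
\end{equation}
\end{theorem}

Next we compare $\Lambda$ with its frozen counterpart $R(1+\gamma)$, the right edge of the elliptic law. The comparison involves the reciprocity at frequency $\omega$. This is the real even function $\gamma_\omega\in L^2(\mu)$ defined by
\begin{equation}
    \Gamma(t)=\int e^{i\omega t}\gamma_\omega\,\mu(d\omega).
    \label{eq:gammaomega}
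\end{equation}
Its existence is shown in the SM, and its mean is $\gamma$.

\begin{theorem}
\label{th:bound}
Assume (A1)--(A3). Then
\begin{equation}
    \Lambda^2\le R^2\int(1+\gamma_\omega)^2\mu(d\omega)\le2(1+\gamma)R^2 .
    \label{eq:general-bound}
\end{equation}
If $\Gamma=\gamma Q$ with $\gamma>-1$, then $\Lambda<R(1+\gamma)$. More precisely, for every $0<\delta<\pi/(4R)$,
\begin{equation}
    \frac{\Lambda}{R(1+\gamma)}\le1-\frac{[1-Q(\delta)]^2\cos^2(2R\delta)}{8}.
    \label{eq:strict}
\end{equation}
\end{theorem}

Thus variability can raise the growth rate only if reciprocity depends on frequency. To see that it then can, let $\alpha_t$ and $\beta_t$ be independent Ornstein-Uhlenbeck processes of unit variance, with correlation times $\tau_+$ and $\tau_-$, and take
\begin{equation}
\begin{aligned}
    \xi_t&=\sqrt{\tfrac{1+\gamma}{2}}\,\alpha_t+\sqrt{\tfrac{1-\gamma}{2}}\,\beta_t,\\
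    \xi'_t&=\sqrt{\tfrac{1+\gamma}{2}}\,\alpha_t-\sqrt{\tfrac{1-\gamma}{2}}\,\beta_t .
\end{aligned}
\label{eq:two}
\end{equation}
The law of $M(t)$ at a fixed time does not depend on $\tau_\pm$.

\begin{theorem}
\label{th:two}
For the couplings of \eqref{eq:two}, with $2R\tau_-<1$, and for every integer $k\ge1$,
\begin{equation}
\begin{aligned}
    \Lambda\ge{}&\Big(1-\frac1k\Big)R\sqrt{2(1+\gamma)}\\
    &-\frac{k-1}{2\tau_+}-\frac{(1-\gamma)R^2\tau_-}{2(1-2R\tau_-)} .
\end{aligned}
\label{eq:lower}
\end{equation}
In particular $\Lambda\to R\sqrt{2(1+\gamma)}$ as $\tau_+\to\infty$ and $\tau_-\to0$. At given $R$ and $\gamma$, the last bound in \eqref{eq:general-bound} is therefore optimal.
\end{theorem}

This limit exceeds $R(1+\gamma)$ for all $-1<\gamma<1$. For a concrete example take $w_{ij}=1/N$, $\gamma=0$ and $R=0.9$. At each fixed time $M(t)$ is May's matrix with independent Gaussian entries, and with high probability all its eigenvalues have negative real part \cite{geman1986}. Yet for $\tau_+=100$ and $\tau_-=0.1$, \eqref{eq:lower} with $k=15$ gives $\Lambda>1.06$, so the large system is unstable.

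\section{Discussion}

Under (A1)--(A3), the limiting growth rate of a large time-varying linear system is fixed by $R$ and two correlation functions, through \eqref{eq:criterion}. The boundary found by Ferraro \emph{et al.} is one case of this criterion. It is the true large-size threshold for the Lyapunov exponent, and it holds unchanged for non-Gaussian and sparse couplings with the same correlations.

Their conclusion that variability stabilizes extends to all reciprocal interactions with a common correlation profile and $\gamma>-1$. It does not extend to all stationary interactions. Heuristically, a slow antisymmetric part rotates perturbations away from the directions that the symmetric part amplifies. If it varies quickly it averages out, and this protection is lost. By Theorems~\ref{th:bound} and \ref{th:two}, the equal-time parameters $R$ and $\gamma$ guarantee stability when $R\sqrt{2(1+\gamma)}<1$, and cannot do so when this quantity exceeds one. For snapshots drawn from May's ensemble, the safe range is $R<1/\sqrt2$.

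Some questions remain open. For $\gamma<0$ and $\tau<1/2$, Theorem~\ref{th:OU}(a) applies at each $R$, but we have not proved that the stable values of $R$ form an interval. We do not determine the sign of $\lambda_N$ when $\Lambda=1$. Purely periodic couplings, heterogeneous self-regulation, networks of bounded degree and the Lotka-Volterra dynamics of Ref.~\cite{ferraro2026} lie outside our assumptions.

\clearpage
\onecolumngrid
\appendix
\begin{center}
    \textbf{Supplemental Material}
\end{center}

\section{Qualitative outline of the proof}

Write $M=-1+A$ and let $U(t,s)$ be the propagator of $\dot{\bm{x}}=A(t)\bm{x}$, so that $\Phi_N(t)=e^{-t}U(t,0)$. Appendix~\ref{app:strong} compares $U(T,0)$, at fixed $T$ and large $N$, with an operator $u(T,0)$ on a Fock space. Appendix~\ref{app:solution} shows that the norm of this operator grows at the rate $\Lambda$ of \eqref{eq:criterion}. Cutting time into blocks of length $T$ then bounds $\lambda_N$ from above.

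The lower bound is harder, because the state that enters a block is correlated with the couplings inside it. In Appendix~\ref{app:long} we attach $n$ conditionally independent futures to the same past. We show that, with high probability, every vector grows at nearly the full rate in at least one of them. Since $n$ does not depend on $N$, the actual state must then grow at that rate with high probability in each of them. The last three appendices prove Theorems~\ref{th:OU}--\ref{th:two}.

\section{Large-$N$ limit at fixed time}
\label{app:strong}

Let $\cE$ be a probability space with a measure-preserving involution $\theta$. Unless stated otherwise, $\cE$ is the path space of one pair and $\theta$ exchanges the components, so that $\xi'_t=\xi_t\circ\theta$. Let $\cH$ be the complex Hilbert space of centered square-integrable functions on $\cE$. Its full Fock space is $\cF(\cH)=\mathbb{C}\Omega\oplus\bigoplus_{n\ge1}\cH^{\otimes n}$, with creation operators $\ell(f)\psi=f\otimes\psi$. Draw independent samples $e_{ij}\in\cE$ for $i<j$, and put $e_{ji}=\theta e_{ij}$. For real $f\in\cH$ define a matrix with zero diagonal and an operator by
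\begin{equation}
    X_N(f)_{ij}=\sqrt{w_{ij}}\,f(e_{ij}),\qquad X(f)=\ell(f)+\ell(f\circ\theta)^* .
\end{equation}
For both, taking the adjoint replaces $f$ by $f\circ\theta$. If $f$ is even under $\theta$, then $X(f)=\ell(f)+\ell(f)^*$. If it is odd, then $iX(f)=\ell(if)+\ell(if)^*$. Orthonormal functions of these two types thus give a free semicircular family, and $\ip{\Omega}{\cdot\,\Omega}$ is a faithful trace on the $C^*$-algebra generated by the $X(f)$ \cite{nica2006}.

We have $A(t)=RX_N(\xi_t)$. The limiting generator is $a(t)=RX(\xi_t)$, which is norm continuous with $\|a(t)\|\le2R$. Let $u(t,s)$ be its propagator: $\partial_tu(t,s)=a(t)u(t,s)$ and $u(s,s)=1$.

We use three known results. In them $C$ is a universal constant.

\emph{(K1) Sharp matrix concentration} (Sec.~2.3.2 of Ref.~\cite{brailovskaya2024}). Let $Z=Z_0+\sum_iZ_i$ be a sum of Hermitian $d\times d$ matrices, where $Z_0$ is deterministic and the $Z_i$ are independent and centered with $\|Z_i\|\le\rho$. Let $\sigma^2=\|\E(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Let $Z_{\rm free}$ be the matrix with jointly semicircular entries having the same mean and covariance. For $h\ge0$, with probability at least $1-2de^{-h}$, every eigenvalue of $Z$ lies within distance
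\begin{equation}
    C\big[(v\sigma)^{1/2}(\log d)^{3/4}+vh^{1/2}+\rho^{1/3}(\sigma h)^{2/3}+\rho h\big]
    \label{eq:BvH}
\end{equation}
of the spectrum of $Z_{\rm free}$.

\emph{(K2) Linearization} (Secs.~2 and 7 of Ref.~\cite{haagerup2005}). Let $H_1,\dots,H_m$ be sequences of Hermitian matrices indexed by $N$, and let $c_1,\dots,c_m$ be a free semicircular family. Suppose that, for all $\epsilon>0$ and all Hermitian matrices $B_0,\dots,B_m$ of a common size with entries in $\mathbb{Q}+i\mathbb{Q}$, the spectrum of $B_0\otimes1+\sum_kB_k\otimes H_k$ eventually lies within $\epsilon$ of that of $B_0\otimes1+\sum_kB_k\otimes c_k$. Then $\limsup_N\|P(H_1,\dots,H_m)\|\le\|P(c_1,\dots,c_m)\|$ for every noncommutative polynomial $P$.

\emph{(K3) Norm bounds.} Let $Y_{ij}=\sqrt{w_{ij}}\,y_{ij}$ with independent centered $y_{ij}$, and let $\bar w=\max_i\sum_jw_{ij}$. Then
\begin{equation}
\begin{aligned}
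    \E\|Y\|&\le C\big[\bar w^{1/2}+(N\bar ww_*)^{1/4}\big]\max_{ij}\|y_{ij}\|_{L^4},\\
    \E\|Y\|&\le C\big[\bar w^{1/2}+w_*^{1/2}\log^2(2N)\big]\max_{ij}\,\sup_{p\ge1}p^{-2}\|y_{ij}\|_{L^{2p}} .
\end{aligned}
\end{equation}
The first bound follows from the main theorem of Ref.~\cite{latala2005}. The second is Corollary~3.5 of Ref.~\cite{bandeira2016}, applied to the symmetric dilation of $Y$.

\begin{lemma}
\label{lem:strong}
Assume (A2). Let $(\cE,\theta)$ carry processes $\xi^1,\dots,\xi^n$ such that each $(\xi^r,\xi^r\circ\theta)$ has the law in (A1). Fix $T$, and let $U_r$ and $u_r$ be the propagators over $[0,T]$ generated by $RX_N(\xi^r_t)$ and $RX(\xi^r_t)$. For every polynomial $P$ in $n$ variables and their adjoints, and every $\epsilon>0$,
\begin{equation}
    \lim_{N\to\infty}\Prob\big(\|P(U_1,\dots,U_n)\|>\|P(u_1,\dots,u_n)\|+\epsilon\big)=0 .
    \label{eq:strong}
\end{equation}
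Moreover, the variables $\|A(0)\|$ are uniformly integrable in $N$.
\end{lemma}

\begin{proof}
\emph{Bounded functions.} We first show that, for bounded real $f_1,\dots,f_m\in\cH$ and any polynomial $P$, almost surely
\begin{equation}
    \limsup_N\|P(X_N(f_1),\dots,X_N(f_m))\|\le\|P(X(f_1),\dots,X(f_m))\| .
    \label{eq:strong-bounded}
\end{equation}
By linearity we may take the $f_k$ orthonormal, each even or odd. Put $H_k=X_N(f_k)$ and $c_k=X(f_k)$ in the even case, and multiply both by $i$ in the odd case. Then $H_k$ is Hermitian and $\E H_kH_l=\delta_{kl}D$, where $D$ is diagonal with $D_{ii}=\sum_jw_{ij}$.

The random part of $Z=B_0\otimes1+\sum_kB_k\otimes H_k$ is a sum of independent terms, one for each pair $i<j$. We have $\rho=O(w_*^{1/2})$ and $\sigma=O(1)$. The covariance matrix is block diagonal, with blocks of bounded size and entries $O(w_*)$, so $v=O(w_*^{1/2})$. Take $h=5\log N$. Since $w_*\log^4N\to0$ in both cases of (A2), the distance in \eqref{eq:BvH} tends to zero. The exceptional probability is $O(N^{-4})$.

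The moments of $Z_{\rm free}$ are determined, through non-crossing pairings, by its mean and by the map $Y\mapsto\E(Z-\E Z)Y(Z-\E Z)$. This map sends $Y\otimes1$ to $\sum_kB_kYB_k\otimes D$. Add to $Z_{\rm free}$ the operator $\sum_{k,i}(\bar w-D_{ii})^{1/2}B_k\otimes E_{ii}\otimes c_{ki}$, where the $E_{ii}$ are matrix units and the $c_{ki}$ are new free semicircular elements. This operator is block diagonal, so its norm is $o(1)$ by (A2), and adding it replaces $D$ by $\bar w\,1$. The sum therefore has the same moments as $B_0\otimes1+\bar w^{1/2}\sum_kB_k\otimes c_k$. It has the same spectrum too, because the traces are faithful. As $\bar w\to1$, the Borel-Cantelli lemma and (K2) give \eqref{eq:strong-bounded}.

The same estimate shows that, for bounded $f$, the norm $\|X_N(f)\|$ exceeds a suitable constant with probability $O(N^{-4})$. It is always $O(\sqrt N)$, so it is uniformly integrable.

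\emph{Approximation.} Put $\|f\|_*=\|f\|_{L^4}$ in the dense case and $\|f\|_*=\sup_{p\ge1}p^{-2}\|f\|_{L^{2p}}$ in the sparse case. Applying (K3) to the two triangular parts of $X_N(f)$ gives, with $C'$ independent of $N$ and $f$,
\begin{equation}
    \E\|X_N(f)\|\le C'\|f\|_*,\qquad\|X(f)\|\le2\|f\|_* .
    \label{eq:lipschitz}
\end{equation}
The map $t\mapsto\xi_t$ is continuous in probability with constant marginal law, hence continuous in each $L^q$, $q<\infty$, that contains $\xi_0$. In the same spaces, $\xi_t$ is the limit of its centered truncations. Both facts also hold for $\|\cdot\|_*$. Indeed, in the sparse case $\|\xi_0\|_{L^{2p}}=O(p)$, so large values of $p$ contribute uniformly little to the supremum. By \eqref{eq:lipschitz}, $\|A(0)\|$ is then approximated in $L^1$, uniformly in $N$, by uniformly integrable families. Hence it is uniformly integrable.

Given $\delta>0$, choose functions $f^r_t$ that are bounded, centered and piecewise constant in $t$, with $\|\xi^r_t-f^r_t\|_*\le\delta$ on $[0,T]$. The propagators of two generators $A$ and $A'$ differ in norm by at most $\exp[\int_0^T(\|A\|+\|A'\|)]\int_0^T\|A-A'\|$. By \eqref{eq:lipschitz} and Markov's inequality, replacing $\xi^r$ by $f^r$ changes $P(U_1,\dots,U_n)$ by an amount that tends to zero in probability as $\delta\to0$, uniformly in $N$. The change in $P(u_1,\dots,u_n)$ also tends to zero. After the replacement, each propagator is a finite product of exponentials of matrices whose norms are eventually bounded by a constant. Approximating these exponentials by Taylor polynomials and using \eqref{eq:strong-bounded} proves \eqref{eq:strong}.
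\end{proof}

\section{Solution of the limiting model}
\label{app:solution}

Time shifts act on $\cF(\cH)$ by unitaries that fix $\Omega$ and conjugate $u(t,s)$ to $u(t+h,s+h)$. Hence $\log\|u(t,0)\|$ is subadditive, and we may define
\begin{equation}
    \Lambda=\lim_{t\to\infty}\frac1t\log\|u(t,0)\|\le2R,\qquad m(t)=\|u(t,0)\Omega\|^2,\qquad G(t)=\ip{\Omega}{u(t,0)\Omega}.
\end{equation}
Note that $|G(t)|\le m(t)^{1/2}$ and $e^{-2Rt}\le m(t)^{1/2}\le e^{2Rt}$. We check below that this $G$ solves \eqref{eq:G} and that this $\Lambda$ satisfies \eqref{eq:criterion}.

\begin{lemma}
\label{lem:haagerup}
We have $\Lambda=\lim_{t\to\infty}(2t)^{-1}\log m(t)$.
\end{lemma}

\begin{proof}
The Haagerup-Bo\.zejko inequality \cite{bozejko1999} states that a polynomial $W$ in a semicircular family with $W\Omega\in\cH^{\otimes k}$ satisfies $\|W\|\le(k+1)\|W\Omega\|$. A polynomial $P$ of degree at most $n$ is a sum of such terms with $k\le n$, so $\|P\|\le(n+1)^{3/2}\|P\Omega\|$ by Cauchy-Schwarz. This extends to norm limits, and so to the Dyson series of $u(t,0)$ truncated at order $n=\lceil t^2\rceil$. The remainder has norm at most $\sum_{k>n}(2Rt)^k/k!$, which is below $e^{-2Rt}\le m(t)^{1/2}$ for large $t$. For such $t$ we get $m(t)^{1/2}\le\|u(t,0)\|\le3(t^2+2)^{3/2}m(t)^{1/2}$.
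\end{proof}

Let $\cP$ be a closed subspace of $\cH$, and let $\xi_t^\perp$ be the projection of $\xi_t$ on $\cP^\perp$. Splitting a tensor at its rightmost factor in $\cP^\perp$ gives the orthogonal decomposition
\begin{equation}
    \cF(\cH)=\cF(\cP)\oplus\big[\cF(\cH)\otimes\cP^\perp\otimes\cF(\cP)\big].
    \label{eq:split}
\end{equation}

\begin{lemma}
\label{lem:duhamel}
Let $\psi\in\cF(\cP)$, and let $y(t)$ be the projection of $u(t,s)\psi$ on $\cF(\cP)$. For $T\ge s$,
\begin{equation}
    u(T,s)\psi=y(T)+R\int_s^T[u(T,t)\Omega]\otimes\xi_t^\perp\otimes y(t)\,dt .
    \label{eq:duhamel}
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\cF(\cP)$, the component of $a(t)y$ in the second summand of \eqref{eq:split} is $R\,\Omega\otimes\xi_t^\perp\otimes y$. For $\phi\in\cF(\cH)$ and $f\in\cP^\perp$,
\begin{equation}
    a(t)(\phi\otimes f\otimes y)=[a(t)\phi]\otimes f\otimes y+R\ip{\Omega}{\phi}\ip{\xi'_t}{f}\,y,
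\end{equation}
and the last term lies in the first summand. The second component $z(t)$ of $u(t,s)\psi$ therefore solves $\dot z=[a(t)\otimes1\otimes1]z+R\,\Omega\otimes\xi_t^\perp\otimes y(t)$ with $z(s)=0$. Variation of constants gives \eqref{eq:duhamel}.
\end{proof}

Taking $\cP=\{0\}$ and $\psi=\Omega$ yields
\begin{equation}
    u(T,s)\Omega=G(T-s)\Omega+R\int_s^TG(t-s)\,[u(T,t)\Omega]\otimes\xi_t\,dt .
    \label{eq:dyson}
\end{equation}
Inserting this in $\dot G(T)=R\ip{\xi'_T}{u(T,0)\Omega}$ gives \eqref{eq:G}. The solution of that equation is unique by Gronwall's inequality.

We write $\hat F(z)=\int_0^\infty e^{-zt}F(t)\,dt$. If $F$ is integrable with values in a Hilbert space, then expanding the square and using $\ip{\xi_t}{\xi_s}=\int e^{i\omega(t-s)}\mu(d\omega)$ gives, for either sign,
\begin{equation}
    \Big\|\int_0^\infty e^{-i\omega t}F(t)\otimes\xi_{\pm t}\,dt\Big\|^2=\int\|\hat F(i\omega-i\omega')\|^2\mu(d\omega').
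    \label{eq:fourier}
\end{equation}

\begin{lemma}
\label{lem:criterion}
The number $\Lambda$ satisfies \eqref{eq:criterion}.
\end{lemma}

\begin{proof}
Put $V(t)=u(0,-t)\Omega$, so that $\|V(t)\|^2=m(t)$. By \eqref{eq:dyson},
\begin{equation}
    V(t)=G(t)\Omega+R\int_0^tG(t-s)\,V(s)\otimes\xi_{-s}\,ds,
    \label{eq:V}
\end{equation}
and the integral is orthogonal to $\Omega$.

Suppose that $\lambda>\Lambda$. Then $\lambda>\Lambda_G$, and $S(\omega)=\|\hat V(\lambda+i\omega)\|^2$ is bounded. Equations~(\ref{eq:fourier}) and (\ref{eq:V}) give $S=g_\lambda^2(1+R^2\mu*S)$. The function $p=g_\lambda(1+R^2\mu*S)$ is positive almost everywhere, since $g$ is analytic and not identically zero. It satisfies
\begin{equation}
    K_\lambda p=R^2g_\lambda\,(\mu*S)=p-g_\lambda\le\Big(1-\frac1{1+R^2\sup S}\Big)p .
\end{equation}
The kernel of $K_\lambda$ is nonnegative and symmetric, so the Schur test gives $\|K_\lambda\|<1$.

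Conversely, suppose that $\lambda>\Lambda_G$ and $\|K_\lambda\|<1$. The map $\lambda\mapsto g_\lambda$ is continuous in the supremum norm, so both conditions hold at some $\lambda'<\lambda$. Let $V_n$ be the component of $V$ in $\cH^{\otimes n}$. By \eqref{eq:V}, $V_0=G\Omega$ and $V_{n+1}$ is the convolution of $RG$ with $V_n(s)\otimes\xi_{-s}$. By induction $e^{-\lambda't}V_n(t)$ lies in $L^1\cap L^2$, and \eqref{eq:fourier} gives $\|\hat V_n(\lambda'+i\omega)\|^2=g_{\lambda'}(\omega)\,(K_{\lambda'}^ng_{\lambda'})(\omega)$. Since $g_{\lambda'}\in L^2$, Plancherel's theorem yields
\begin{equation}
    2\pi\int_0^\infty e^{-2\lambda't}m(t)\,dt=\sum_{n\ge0}\ip{g_{\lambda'}}{K_{\lambda'}^ng_{\lambda'}}<\infty .
\end{equation}
By Lemma~\ref{lem:haagerup}, $\Lambda\le\lambda'<\lambda$.
\end{proof}

\section{Long-time limit at finite $N$}
\label{app:long}

From now on $\cP\subset\cH$ is the space of centered functions of the past $(\xi_s,\xi'_s)_{s\le0}$. We first show that, in the limiting model, every vector built from the past grows at the full rate.

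\begin{lemma}
\label{lem:past}
Assume (A3). There are $c>0$ and $T_0$ such that $\|u(T,0)\psi\|\ge c\,m(T)^{1/2}\|\psi\|$ for all $T\ge T_0$ and all $\psi\in\cF(\cP)$.
\end{lemma}

\begin{proof}
We need two facts about Laplace transforms of functions with values in Hilbert spaces.

(i) For each $z>0$ there is $C_z$ such that every bounded, compactly supported $F$ on $[0,\infty)$ satisfies
\begin{equation}
    \|\hat F(z)\|^2\le C_z\int\|\hat F(i\omega)\|^2\mu(d\omega).
    \label{eq:szego}
\end{equation}
Indeed, by (A3) some $\xi_t$ lies outside the closed linear span of $\{\xi_s:s\le0\}$. The Szeg\H{o}-Krein theorem \cite{dym1976} then states that the density $\mu'$ of the absolutely continuous part of $\mu$ obeys $\int|\log\mu'(\omega)|(1+\omega^2)^{-1}d\omega<\infty$. Let $P_z(\omega)=z/[\pi(z^2+\omega^2)]$. For scalar $F$, the transform $\hat F$ is entire and bounded in the right half-plane. Subharmonicity and Jensen's inequality give
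\begin{equation}
    \log|\hat F(z)|^2\le\int P_z\log|\hat F(i\omega)|^2d\omega\le\log\int P_z|\hat F(i\omega)|^2\mu'\,d\omega-\int P_z\log\mu'\,d\omega .
\end{equation}
Since $P_z$ is bounded, this proves \eqref{eq:szego} for scalar $F$. Summing over an orthonormal basis proves it in general.

(ii) Suppose that $\|F_k(t)\|\le Ce^{Ct}$, and that on each bounded interval the $F_k$ with $k$ large are equicontinuous. Then $\|F_k(t)\|\to0$ for all $t\ge0$ if and only if $\|\hat F_k(z)\|\to0$ for all large real $z$. One direction is dominated convergence. For the other, fix $t_0$ and choose unit vectors $\phi_k$ with $\ip{\phi_k}{F_k(t_0)}=\|F_k(t_0)\|$. By the Arzel\`a-Ascoli theorem, every subsequence of the scalar functions $\ip{\phi_k}{F_k(\cdot)}$ has a further subsequence that converges locally uniformly. The limit is continuous and has zero Laplace transform, so it vanishes at $t_0$.

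Suppose now that the lemma fails. Then there are $T_k\to\infty$ and unit vectors $\psi_k\in\cF(\cP)$ with $\|u(T_k,0)\psi_k\|^2/m(T_k)\to0$. Let $y_k(t)$ be the projection of $u(t,0)\psi_k$ on $\cF(\cP)$, and define for $t\ge0$
\begin{equation}
    \eta_k(t)=\xi_t^\perp\otimes y_k(t),\qquad\Psi_k(t)=\int_0^tG(t-s)\eta_k(s)\,ds,\qquad v_k(t)=\frac{u(T_k,t)\Omega}{m(T_k)^{1/2}}\,\bm{1}_{t\le T_k}.
\end{equation}
Because the vacuum state is a trace, $\|\partial_tu(T,t)\Omega\|=\|u(T,t)a(t)\Omega\|\le2R\|u(T,t)\Omega\|$. Hence, on $[0,T_k]$,
\begin{equation}
    \|\dot v_k(t)\|\le2R\|v_k(t)\|,\qquad e^{-2Rt}\le\|v_k(t)\|\le e^{2Rt}.
    \label{eq:vk}
\end{equation}
Also $\|y_k(t)\|\le e^{2Rt}$ and $\|\dot y_k(t)\|\le2Re^{2Rt}$, the map $t\mapsto\xi_t^\perp$ is continuous, and $G$ is continuously differentiable. The sequences $\eta_k$, $\Psi_k$ and $F_k=v_k\otimes\Psi_k$ thus satisfy the hypotheses of (ii).

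Substituting \eqref{eq:dyson} into \eqref{eq:duhamel} gives
\begin{equation}
    u(T_k,0)\psi_k=y_k(T_k)+R\,\Omega\otimes\Psi_k(T_k)+R^2\int_0^{T_k}[u(T_k,t)\Omega]\otimes\xi_t\otimes\Psi_k(t)\,dt .
\end{equation}
The three terms are orthogonal, by \eqref{eq:split} and because $\Omega$ is orthogonal to $\cF(\cH)\otimes\cH$. Keeping only the last one and using \eqref{eq:fourier}, we find
\begin{equation}
    R^4\int\|\hat F_k(i\omega)\|^2\mu(d\omega)\le\frac{\|u(T_k,0)\psi_k\|^2}{m(T_k)}\to0 .
\end{equation}
By (i) and (ii), $\|F_k(t)\|\to0$ for every $t$. By \eqref{eq:vk}, $\|\Psi_k(t)\|\to0$ as well. For large real $z$ we have $\hat\Psi_k(z)=g(z)\hat\eta_k(z)$, and $g(z)\ne0$ because $zg(z)\to1$. Using (ii) in both directions, we conclude that $\|\eta_k(t)\|\to0$ for every $t$.

On the other hand $\|y_k(t)-\psi_k\|\le e^{2Rt}-1$, so $\|y_k(t)\|\ge1/2$ on an interval $[0,\delta]$ that does not depend on $k$. Therefore $\xi_t^\perp=0$ on $[0,\delta]$. By exchange symmetry the same holds for $\xi'_t$, so the pair on $[0,\delta]$ is a function of its past. By stationarity and iteration, so is the whole future. This contradicts (A3).
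\end{proof}

The next lemma transfers this bound to finite $N$.

\begin{lemma}
\label{lem:replica}
Assume (A1)--(A3). Fix $T\ge T_0$ and put $L=c\,m(T)^{1/2}$. Then
\begin{equation}
    \lim_{N\to\infty}\ \sup_{\bm{x}}\ \Prob\big(|U(T,0)\bm{x}|<L/2\big)=0,
\end{equation}
where the supremum is over all random unit vectors $\bm{x}$ that are functions of the couplings at times $s\le0$.
\end{lemma}

\begin{proof}
Let $\cE_n$ carry $n$ copies of the pair process that coincide for $s\le0$ and are conditionally independent given this common past. Exchanging the two components in all copies at once preserves the law, so Lemma~\ref{lem:strong} applies. Let $\tilde\cH$ be the space of centered square-integrable functions on $\cE_n$. Let $\cH_r\supset\cP$ be the subspace of functions of copy $r$, which we identify with $\cH$. By conditional independence, the spaces $\cH_r\ominus\cP$ are mutually orthogonal.

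Splitting a tensor just before its leftmost factor in $\cH_r^\perp$ gives
\begin{equation}
    \cF(\tilde\cH)=\cF(\cH_r)\otimes\mathcal{W}_r,\qquad\mathcal{W}_r=\mathbb{C}\Omega\oplus\big[\cH_r^\perp\otimes\cF(\tilde\cH)\big].
\end{equation}
For $f\in\cH_r$ the operator $\ell(f)^*$ annihilates $\mathcal{W}_r$, so $u_r$ acts as $u(T,0)\otimes1$. By Lemma~\ref{lem:past}, $\|u_r\psi\|\ge L\|\psi\|$ on $\cF(\cP)\otimes\mathcal{W}_r$. The orthogonal complement of this subspace is $\cF(\cP)\otimes(\cH_r\ominus\cP)\otimes\cF(\tilde\cH)$, and we call $\Pi_r$ the projection on it. It is spanned by the tensors whose leftmost factor in $\cP^\perp$ belongs to $\cH_r\ominus\cP$. The $\Pi_r$ are therefore mutually orthogonal.

For any unit vector $\psi\in\cF(\tilde\cH)$, using $L\le\|u_r\|\le e^{2RT}$,
\begin{equation}
    \|u_r\psi\|^2\ge\tfrac12\|u_r(1-\Pi_r)\psi\|^2-\|u_r\Pi_r\psi\|^2\ge\tfrac12L^2-2e^{4RT}\|\Pi_r\psi\|^2 .
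\end{equation}
Fix $n\ge12e^{4RT}/L^2$. Averaging over $r$ and using $\sum_r\|\Pi_r\psi\|^2\le1$ gives $n^{-1}\sum_ru_r^*u_r\ge L^2/3$. The positive operator $e^{4RT}-n^{-1}\sum_ru_r^*u_r$ thus has norm at most $e^{4RT}-L^2/3$. By Lemma~\ref{lem:strong}, the event
\begin{equation}
    \mathcal{B}_N=\Big\{\frac1n\sum_{r=1}^nU_r^{\mathsf T}U_r\ge\frac{L^2}4\Big\}
\end{equation}
has probability tending to one. On this event, every unit vector $\bm{x}$ has $|U_r\bm{x}|\ge L/2$ for some $r$.

Given the past of all couplings, the $U_r$ are independent, each with the conditional law of $U(T,0)$. If $\bm{x}$ is a function of that past, Jensen's inequality gives
\begin{equation}
\begin{aligned}
    \Prob\big(|U(T,0)\bm{x}|<L/2\big)^n&\le\E\Big[\Prob\big(|U(T,0)\bm{x}|<L/2\,\big|\,\text{past}\big)^n\Big]\\
    &=\Prob\big(|U_r\bm{x}|<L/2\text{ for all }r\big)\le1-\Prob(\mathcal{B}_N).
\end{aligned}
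\end{equation}
The right-hand side does not depend on $\bm{x}$, and $n$ does not depend on $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:criterion} gives \eqref{eq:criterion}, which shows that $\Lambda$ depends only on $R$, $Q$ and $\Gamma$. Fix $\epsilon>0$. By Lemma~\ref{lem:haagerup} we can choose $T\ge T_0$ with $\|u(T,0)\|<e^{(\Lambda+\epsilon)T}$ and $L/2>e^{(\Lambda-\epsilon)T}$. Write $[\cdot]_+$ for the positive part and put
\begin{equation}
    \delta_N=\E\Big[\frac1T\log\|U(T,0)\|-\Lambda-\epsilon\Big]_++\sup_{\bm{x}}\E\Big[\Lambda-\epsilon-\frac1T\log|U(T,0)\bm{x}|\Big]_+,
\end{equation}
with the supremum as in Lemma~\ref{lem:replica}. By Lemmas~\ref{lem:strong} and \ref{lem:replica}, both brackets vanish with probability tending to one, uniformly in $\bm{x}$. Both logarithms are bounded in modulus by $\int_0^T\|A(s)\|ds$, which is uniformly integrable by Lemma~\ref{lem:strong} and stationarity. Hence $\delta_N\to0$.

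Cut $[0,t]$ into blocks $[jT,(j+1)T]$ and a remainder shorter than $T$. The quantity $\log\|U(t,0)\|$ is at most the sum of the logarithms of the norms over these pieces. The quantity $\log|U(t,0)\bm{x}_N|$ equals the sum of the logarithmic growths of the normalized state, which at time $jT$ is a function of the couplings up to $jT$. The remainder contributes at most $T\,\E\|A(0)\|$ in $L^1$. By stationarity and subadditivity of $[\cdot]_+$,
\begin{equation}
    \E\Big[\frac1t\log\|U(t,0)\|-\Lambda-\epsilon\Big]_++\E\Big[\Lambda-\epsilon-\frac1t\log|U(t,0)\bm{x}_N|\Big]_+\le\delta_N+\frac{C''T}{t},
\end{equation}
with $C''$ independent of $N$ and $t$. Now $|U(t,0)\bm{x}_N|\le\|U(t,0)\|$ and $\epsilon$ is arbitrary. So both $t^{-1}\log|U(t,0)\bm{x}_N|$ and $t^{-1}\log\|U(t,0)\|$ tend to $\Lambda$ in $L^1$ as $N,t\to\infty$. Letting $t\to\infty$ first and using Fatou's lemma gives \eqref{eq:limit}. Finally, $A(t)$ has zero trace, so $\det U(t,0)=1$ and $\|U(t,0)\|\ge1$. Thus $\Lambda\ge0$.
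\end{proof}

\section{Case of exponential correlations}

\begin{proof}[Proof of Theorem~\ref{th:OU}]
\emph{Part (a).} Under \eqref{eq:OU}, the Laplace transform of \eqref{eq:G} reads $1/g(z)=z-\gamma R^2g(z+1/\tau)$. This is the classical continued fraction for the response (compare Ref.~\cite{frisch1970}). For $\gamma=0$ it gives $g(z)=1/z$. For $\gamma\neq0$, the recurrence $J_{\nu-1}(b)+J_{\nu+1}(b)=(2\nu/b)J_\nu(b)$ shows that
\begin{equation}
    \tilde g(z)=\frac{1}{R\sqrt\gamma}\,\frac{J_{\tau z}(b)}{J_{\tau z-1}(b)}
\end{equation}
solves the same equation. Both solutions are $O(1/z)$ as $z\to+\infty$. Their difference $\Delta$ obeys $\Delta(z)=\gamma R^2g(z)\tilde g(z)\Delta(z+1/\tau)$, and iterating shows that $\Delta=0$ for large real $z$. By analytic continuation $g=\tilde g$ on $\re z>\Lambda_G$.

We next locate $\Lambda_G$. The function $G$ depends only on $R^2\Gamma$. For $\gamma\le0$ it is therefore also the response of the model with $\xi'=-\xi$ and coupling $R\sqrt{|\gamma|}$. In that model $u$ is unitary, so $|G|\le1$ and $\Lambda_G\le0$.

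For $\gamma>0$, \eqref{eq:G} shows that $G$ is positive and nondecreasing, so $\Lambda_G$ is the abscissa of convergence of $g$. By Landau's theorem \cite{widder1941}, the Laplace transform of a nonnegative function is singular at its abscissa of convergence. Thus $\Lambda_G$ is the largest real pole of $\tilde g$. The functions $J_\nu$ and $J_{\nu-1}$ have no common positive zero, and $j_\nu$ increases continuously to infinity with $\nu>-1$ (Chap.~15 of Ref.~\cite{watson1944}). For $\lambda>0$ we conclude that
\begin{equation}
    \Lambda_G<\lambda\iff J_{\nu-1}(b)\ne0\text{ for all }\nu\ge\tau\lambda\iff b<j_{\tau\lambda-1}.
    \label{eq:pole}
\end{equation}

Finally, $\mu(d\omega)=\tau\,d\omega/[\pi(1+\tau^2\omega^2)]$. In the variable $y=\tau\omega$ we have $Rg_1=\kappa$, and $K_1$ has the kernel in \eqref{eq:kernel}. Part (a) is then \eqref{eq:criterion} at $\lambda=1$. When $\Lambda_G<1$ we have $\kappa\in L^2$, so this kernel is Hilbert-Schmidt. It is also positive, so its norm is a simple eigenvalue with a positive eigenfunction, which is even by symmetry.

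\emph{The case $\gamma=0$.} After a Fourier transform, $K_1=R^2(1-\partial_t^2)^{-1/2}Q\,(1-\partial_t^2)^{-1/2}$. Its norm is proportional to $R^2$. It equals one at the smallest $R$ for which $-\ddot\phi+\phi=R^2Q\phi$ has a nonzero, even, square-integrable solution. As in Ref.~\cite{ferraro2026}, the solution that decays for $t>0$ is $\phi(t)=J_{2\tau}(2\tau Re^{-t/2\tau})$, and the condition $\dot\phi(0)=0$ is \eqref{eq:ferraro}. Thus $\Lambda<1$ exactly when $R$ is below the first positive root of that equation.

\emph{The case $\gamma=1$.} Here $\xi'=\xi$ and $a(t)=R(\ell_t+\ell_t^*)$, where $\ell_t=\ell(\xi_t)$. Right multiplication by $a(t)$ acts on the Fock space as $R(\tilde\ell_t+\tilde\ell_t^*)$, where $\tilde\ell_t\psi=\psi\otimes\xi_t$. The vector $\chi(t)=u(t,0)u(t,0)^*\Omega$ therefore solves $\dot\chi=R(\ell_t+\ell_t^*+\tilde\ell_t+\tilde\ell_t^*)\chi$. It is built from tensors of the $\xi_s$ with $s\le t$, and for these $\ip{\xi_{t+h}}{\xi_s}=e^{-h/\tau}\ip{\xi_t}{\xi_s}$ when $h\ge0$. Hence the continuous functions $p_n(t)=\ip{\xi_t^{\otimes n}}{\chi(t)}$ have right derivatives
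\begin{equation}
    \dot p_n=-\frac n\tau p_n+2R(p_{n-1}+p_{n+1}),\qquad p_{-1}=0,\quad p_n(0)=\delta_{n0}.
    \label{eq:hierarchy}
\end{equation}
The same computation shows that the functions $\ip{\xi_t^{\otimes n}}{u(t,0)\Omega}$ of the model with coupling $2R$ also solve \eqref{eq:hierarchy}. Solutions that are bounded in $n$, locally uniformly in $t$, are unique by variation of constants and Gronwall's inequality. Since $p_0=m$, it follows that $m(t)$ is the response function at coupling $2R$. By Lemma~\ref{lem:haagerup}, $2\Lambda$ is the value of $\Lambda_G$ at that coupling. Applying \eqref{eq:pole} with $\lambda=2$ and $b=4\tau R$ shows that $\Lambda<1$ exactly when $4\tau R<j_{2\tau-1}$. These two cases give part (c) once part (b) is proved.

\emph{Part (b) for $\gamma\ge0$.} Expand $m(t)$ in its Dyson series. By the free Wick formula \cite{nica2006}, each term is an integral of a sum of products of $R^2Q$ and $\gamma R^2Q$. So $m(t)$, and with it $\Lambda$, is nondecreasing in $\tau$ and in $\gamma\ge0$. Rescaling time gives $\Lambda(R,\tau)=R\,\Lambda(1,R\tau)$, so $\Lambda/R$ is nondecreasing in $R$. Thus $\Lambda$ is strictly increasing in $R$ wherever it is positive. It is at most $2R$, and it is at least one for large $R$ by comparison with $\gamma=0$. This proves the claim.

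\emph{Part (b) for $-1<\gamma<0$ and $\tau\ge1/2$.} Put $x=|b|$ and $r_\nu=I_\nu(x)/I_{\nu-1}(x)$, where $I_\nu$ is the modified Bessel function. Then $r_\nu=R\sqrt{|\gamma|}\,g(\nu/\tau)$ and $\kappa(y)=|r_{\tau+iy}|/\sqrt{|\gamma|}$. Since $|G|\le1$, the function $r_\nu$ is analytic in $\re\nu>0$, with $|r_\nu|\le x/(2\re\nu)$. The recurrence $1/r_\nu=2\nu/x+r_{\nu+1}$ gives $\re r_\nu>0$, first for large $\re\nu$ and then, by downward induction, for all $\re\nu>0$. The differentiation formulas for $I_\nu$ give
\begin{equation}
    \partial_x\log r_\nu=\frac1{r_\nu}-r_\nu-\frac{2\nu-1}x=\frac1x+r_{\nu+1}-r_\nu .
\end{equation}
On the line $\re\nu=1/2$, the first expression yields $\partial_x|r_\nu|^2=2(1-|r_\nu|^2)\re r_\nu$. As $r_\nu\to0$ for $x\to0$, it follows that $|r_\nu|<1$ and $\partial_x\log|r_\nu|>0$ on this line. By the second expression, $\partial_x\log|r_\nu|$ is a bounded harmonic function of $\nu$ in $\re\nu\ge1/2$. It is therefore positive in that whole half-plane.

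So $\kappa(y)$ is strictly increasing in $R$ for every $y$. Testing with the positive eigenfunction shows that $\|K_1\|$ is strictly increasing too. It tends to zero as $R\to0$. Since $r_\nu\to1$ as $x\to\infty$, it tends to $1/|\gamma|>1$ as $R\to\infty$, by monotone convergence. Let $R_c=\sup\{R:\|K_1\|<1\}$. For $R<R_c$ we have $\Lambda<1$ by \eqref{eq:criterion}. For $R>R_c$ we have $\|K_1\|>1$, hence $\|K_\lambda\|>1$ for some $\lambda>1$, and so $\Lambda>1$.
\end{proof}

\section{Case of general correlation profiles}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Let $\mathcal{L}$ be the closed linear span of $\{\xi_t:t\in\mathbb{R}\}$, and let $\zeta_t$ be the projection of $\xi'_t$ on $\mathcal{L}$. The map $\xi_t\mapsto e^{i\omega t}$ extends to a unitary from $\mathcal{L}$ onto $L^2(\mu)$. The image of $\zeta_0$ is the function $\gamma_\omega$ of \eqref{eq:gammaomega}, which is real and even because $\Gamma$ is.

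The subspace $\cF(\mathcal{L})$ is invariant under $a(t)$, which acts on it as $R[\ell(\xi_t)+\ell(\zeta_t)^*]$. The unit vector $\psi_t=u(t,0)\Omega/m(t)^{1/2}$ is real and lies in this subspace. Hence
\begin{equation}
    \frac12\frac{d}{dt}\log m(t)=\ip{\psi_t}{a(t)\psi_t}=R\,\ip{\psi_t}{(\xi_t+\zeta_t)\otimes\psi_t}.
    \label{eq:energy}
\end{equation}
By Lemma~\ref{lem:haagerup} and stationarity, $\Lambda\le R\|\xi_0+\zeta_0\|\le R\|\xi_0+\xi'_0\|$. This is \eqref{eq:general-bound}.

If $\Gamma=\gamma Q$, then $\zeta_t=\gamma\xi_t$. With $d_t=\|\psi_t-\xi_t\otimes\psi_t\|$, the right-hand side of \eqref{eq:energy} equals $R(1+\gamma)(1-d_t^2/2)$. Since $\ip{\xi_t\otimes\psi_t}{\xi_{t+\delta}\otimes\psi_{t+\delta}}=Q(\delta)\ip{\psi_t}{\psi_{t+\delta}}$, we have
\begin{equation}
    [1-Q(\delta)]\,\ip{\psi_t}{\psi_{t+\delta}}\le d_t+d_{t+\delta}.
\end{equation}
The vector $\psi_t$ moves on the unit sphere with speed at most $2R$, so $\ip{\psi_t}{\psi_{t+\delta}}\ge\cos(2R\delta)>0$. It follows that $d_t^2+d_{t+\delta}^2\ge\frac12[1-Q(\delta)]^2\cos^2(2R\delta)$ for all $t\ge0$. Averaging \eqref{eq:energy} over a long time interval gives \eqref{eq:strict}. Finally, $Q(\delta)=1$ would make $\xi_t$ periodic, contrary to (A3). So $\Lambda<R(1+\gamma)$.
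\end{proof}

\section{Case of two correlation times}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The process in \eqref{eq:two} satisfies (A1), (A3) and both moment conditions of (A2). Put $p=R^2(1+\gamma)/2$ and $q=R^2(1-\gamma)/2$, so that $R^2\Gamma(t)=pe^{-|t|/\tau_+}-qe^{-|t|/\tau_-}$. For real $z>\Lambda$ we have $z>\Lambda_G$, and \eqref{eq:G} gives
\begin{equation}
    g(z)\big[z-p\,g(z+1/\tau_+)+q\,g(z+1/\tau_-)\big]=1 .
\end{equation}
Thus $g$ has no zero on $(\Lambda,\infty)$. It is positive for large $z$, and hence on this whole interval. Since $z>\Lambda\ge0$ and $|G(t)|\le e^{2Rt}$, we also have $q\,g(z+1/\tau_-)\le\epsilon$, where $\epsilon=q\tau_-/(1-2R\tau_-)$.

Fix $z>\Lambda$ and put $h_n=g(z+n/\tau_+)>0$. Then
\begin{equation}
    \frac1{h_n}+p\,h_{n+1}\le z+\frac n{\tau_+}+\epsilon,\qquad n\ge0 .
\end{equation}
Sum over $0\le n<k$, drop the terms $1/h_0$ and $ph_k$, and use $1/h_n+ph_n\ge2\sqrt p$ for $1\le n<k$. This gives
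\begin{equation}
    2(k-1)\sqrt p\le k(z+\epsilon)+\frac{k(k-1)}{2\tau_+}.
\end{equation}
Dividing by $k$ and letting $z\downarrow\Lambda$ proves \eqref{eq:lower}. Now let $\tau_+\to\infty$ and $\tau_-\to0$ at fixed $k$, and then let $k\to\infty$. Together with \eqref{eq:general-bound}, this gives $\Lambda\to R\sqrt{2(1+\gamma)}$.
\end{proof}

\end{document}
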